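# The Price of Complete Overlap in Multi-User LTE Uplink Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much weighted sum rate can be lost to the complete overlap constraint of the LTE uplink, under which two users that share one resource block (RB) must share all of their RBs. We compare the best schedules with and without this constraint. In both, backlogged users employ Gaussian codes, each spreads its power evenly over one contiguous chunk, and at most $T$ users occupy each of $N$ RBs. For a successive interference cancellation receiver and channels that are constant over blocks of $B$ RBs, we show that the worst-case ratio is $\Theta(\min\{T,\ln N/\ln\ln N\})$. For $T\ge\ln N$ it equals

$$(1+o(1))\,\frac{\tfrac12\ln(N/B)+(2-\sqrt3)\ln B}{\ln\ln N}.$$

The loss is thus unbounded even on flat channels, where the leading constant is $2-\sqrt3$. For the linear MMSE receiver on flat channels with $T\ge \ln N$, the constant is $1/2$. For fixed $T$ and growing $N$, the constraint can erase the entire $T$-fold gain of multi-user scheduling. In contrast, for orthogonal users on flat channels the ratio is at most $2-1/T$, and this is tight.

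## I. Introduction

The uplink of Release 8 LTE divides its band into resource blocks (RBs) and lets the base station (BS) place several users on the same RB. Such multi-user (MU) scheduling obeys three rules. Each user receives one chunk of contiguous RBs, it spreads its power evenly over that chunk, and any two chunks are identical or disjoint. The last rule is the *complete overlap* constraint, and it keeps the pilots of co-scheduled users orthogonal. Prasad, Zhang, Zhu and Rangarajan [1] showed that it also suits the local ratio method. With at most $T$ users per RB and no knapsack constraints, they obtained a $1/(T+1)$ approximation.

That guarantee is relative to the best schedule that obeys the constraint. It leaves open how good that schedule is, and a small example shows that the loss can be substantial.

Take 50 RBs, $T=2$, two receive antennas, equal weights and flat channels. One strong user arrives on the first antenna with received power 500. Fifty weak users arrive on the second with received power 10 each. With partial overlap, the strong user takes the whole band and each weak user takes one RB, for a sum rate of $100\ln11>239$ nats. With complete overlap, suppose the strong user takes $b$ RBs. It has at most one partner, whose rate is at most 10, so the sum rate is at most

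$$b\ln\Big(1+\frac{500}{b}\Big)+(50-b)\ln\Big(1+\frac{500}{50-b}\Big)+10\le 50\ln 21+10<163 .$$

Nearly a third of the throughput is lost, at an SNR of 10 dB and with no frequency selectivity.

Our goal is to determine the worst case of this loss, which we call the *price of complete overlap*. We assume Gaussian codes, backlogged users and perfect channel knowledge, as in the single-cell study of [1]. Our contributions are the following.

1. For the successive interference cancellation (SIC) receiver, we find the order of the price for every $T$ and every coherence bandwidth. It is $\Theta(\min\{T,\ln N/\ln\ln N\})$, and it is $(1-o(1))T$ whenever $T=o(\ln N/\ln\ln N)$.
2. For $T\ge\ln N$ we find the leading constant. It moves from $2-\sqrt3$ for flat channels to $1/2$ for arbitrary channels. The upper bound comes from explicit randomized conversions of an arbitrary schedule. The lower bound uses equal weights and at most $T$ receive antennas.
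3. For the linear MMSE receiver on flat channels, we show that the order is the same and that the leading constant for $T\ge\ln N$ is $1/2$.
4. For flat channels that are well conditioned, we give a bound independent of $N$. For orthogonal users it is the tight factor $2-1/T$.

The first three results are asymptotic in $N$ and do not supply numerical estimates at LTE bandwidths. The fourth bound holds for every $N$.

### A. Related Work

The closest works are [1] and its companion [2]. The former optimizes under complete overlap. The latter treats LTE-Advanced, where partial overlap is allowed, by submodular maximization. Neither bounds the ratio between the two optima. The cover codes that permit unequal bandwidths in LTE-Advanced have been evaluated by simulation [3], [4]. Optimal pairing of users on common resources is studied in [5], [6]. We know of no earlier worst-case analysis of the constraint itself. Standard arguments give two upper bounds: interval coloring gives $T$, and classifying chunks by length, as in [7], gives $O(\log N)$.

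Several of our tools are borrowed. Averaging over residue classes is the shifting technique of [8]. Sampling and then deleting collisions is as in contention resolution [9], and Lemma 1(c) is the usual fractional subadditivity [10]. Our MMSE analysis uses determinantal sampling [11] and an inverse-volume calculation of the kind found in [12]. The factor $2-1/T$ adapts the shelf-packing argument of [13].

## II. MU Scheduling With and Without Complete Overlap

Consider one cell with $K$ single-antenna users, a BS with $N_r$ antennas, and $N$ RBs. User $u$ has weight $\alpha_u\ge0$. Its channel $h_{u,j}\in\mathbb C^{N_r}$ on RB $j$ includes its power budget, and the noise is white with unit variance. Channels are constant on each of $N/B$ consecutive *blocks* of $B$ RBs, where $B$ divides $N$. Thus $B=1$ allows arbitrary channels and $B=N$ means flat channels.

A *schedule* gives a chunk $c_u$ of $\ell_u$ contiguous RBs to each user in some subset, subject to:

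- **At most $T$ users per RB.**
- **Power pooling:** the power level of $u$ on RB $j$ is $x^j_u=1/\ell_u$ if $j\in c_u$, and zero otherwise.

The schedule is *aligned* if any two of its chunks are identical or disjoint.

Order the users so that $\alpha_1\ge\dots\ge\alpha_K\ge\alpha_{K+1}=0$. At power levels $x$, the largest weighted sum rate on RB $j$ is attained by SIC [14] and equals

$$F_j(x)=\sum_{k=1}^K(\alpha_k-\alpha_{k+1})\ln\det\Big(I+\sum_{u\le k}x_uh_{u,j}h_{u,j}^\dagger\Big).$$

The value of a schedule is $\sum_jF_j(x^j)$. Let $\hat W$ be the largest value of a schedule and $V$ the largest value of an aligned schedule. Then $V$ is the optimum of problem (P1) in [1] for this metric, without knapsack or incompatibility constraints. The price $\Gamma(N,B,T)$ is the supremum of $\hat W/V$ over all $K$, $N_r$, weights and channels with $V>0$.

Table I collects our notation. Asymptotic statements are for $N\to\infty$, uniformly in $B$, $T$ and the instance.

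**Table I: Symbol Definitions**

| Symbol | Meaning |
|---|---|
| $D,\ \Lambda$ | $\ln N$ and $\ln\ln N$ |
| $\Phi$ | $\big(\tfrac12\ln(N/B)+(2-\sqrt3)\ln B\big)/\Lambda$ |
| $w$ | $\lfloor\log_2(D/\Lambda^5)\rfloor=(1-o(1))\Lambda/\ln2$ |
| $\beta,\ n_0$ | $\lfloor\log_2B\rfloor$ and $\lceil D/\Lambda\rceil$ |
| $i_u$ | the *level* $\lfloor\log_2\ell_u\rfloor$ of a scheduled user |
| $x1_A$ | $x$ with its entries outside $A$ set to zero |
| $W(A)$ | $\sum_jF_j(x^j1_A)$, for a fixed schedule |

**Theorem 1.** *For all $B$ and $T$, $\ \Gamma(N,B,T)\le\min\{T,(1+o(1))\Phi\}$.*

We need three lemmas.

**Lemma 1.** *Each $F=F_j$ has the following properties.*

*(a) $F$ is nondecreasing and concave, and $F(0)=0$.*

*(b) For $y\ge0$, $F(x+y)-F(x)$ is nonincreasing in $x$. Hence $F$ is subadditive and $A\mapsto F(x1_A)$ is submodular.*

*(c) If a random set $A$ contains each user in the support of $x$ with probability at least $q$, then $\mathbb E F(x1_A)\ge qF(x)$.*

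*(d) The map $t\mapsto F(2^{t_1}x_1,\dots,2^{t_K}x_K)$ is convex.*

*Proof.* It suffices to treat one log-determinant. Part (a) is standard. Part (b) holds because the partial derivative $h_u^\dagger(I+\sum_v x_vh_vh_v^\dagger)^{-1}h_u$ is nonincreasing in $x$. For (c), write $F(x)$ as a sum of successive increments, one per user. By (b), $F(x1_A)$ is at least the sum of the increments of the users in $A$. For (d), the determinant is a polynomial in $x$ whose coefficients are Gram determinants, hence nonnegative. Its logarithm is therefore a log-sum-exp function of $t$. ∎

**Lemma 2.** *Fix a schedule and an integer $s\ge1$.*

*(a) If all users of $A$ have the same level, then $W(A)\le16V$.*

*(b) The scheduled users can be split into sets $\mathcal H$ and $\mathcal L$ such that $W(\mathcal H)\le4(T/s)V$, and any chunk of $b$ RBs meets the chunks of at most $2s(b2^{-i}+5)$ level-$i$ users of $\mathcal L$.*

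*Proof.* Each level-$i$ chunk contains a multiple $p$ of $2^i$. Choose one and put the user in the *cluster* $(i,p)$. A cluster has at most $T$ users, since they all occupy RB $p$. The *hull* of a subset of the cluster is the union of its chunks. It is a chunk inside $(p-2^{i+1},p+2^{i+1})$, so moving these users to their hull divides their power levels by at most 4. By Lemma 1(a), any family of such subsets with disjoint hulls has total value $W\le4V$.

For (a), split the clusters according to $p/2^i \bmod 4$ and use subadditivity.

For (b), take from each cluster the $s$ users with the leftmost first RBs and the $s$ users with the rightmost last RBs, and put them in $\mathcal L$. If the cluster has fewer than $s$ users, take them all. The remaining users go to $\mathcal H$.

Every RB in the hull of the remaining users of a cluster is occupied by at least $s$ users of that cluster. Hence each RB lies in at most $T/s$ of these hulls. Interval coloring splits the hulls into at most $T/s$ disjoint families, which bounds $W(\mathcal H)$. Finally, a chunk of $b$ RBs meets at most $b2^{-i}+5$ clusters of level $i$. ∎

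**Lemma 3.** *Let $Z$ be a finite set of consecutive integers, and let the reals $(t_a)_{a\in Z}$ satisfy $\sum_at_a\ge0$. For a set $A$ of scheduled users and $k\in\mathbb Z$, put*

$$x^{j,k}_u=2^{t_{k-i_u}}x_u^j\quad\text{if }u\in A\text{ and }k-i_u\in Z,$$

*and $x^{j,k}_u=0$ otherwise. Then $\sum_j\sum_kF_j(x^{j,k})\ge|Z|\,W(A)$.*

*Proof.* Fix $j$ and a residue $r$ modulo $|Z|$. Subadditivity gives $\sum_{k\equiv r}F_j(x^{j,k})\ge F_j(y^r)$, where $y^r=\sum_{k\equiv r}x^{j,k}$. For $u\in A$ we have $y^r_u=2^{t_a}x^j_u$, where $a$ is the unique element of $Z$ congruent to $r-i_u$. As $r$ varies, $a$ runs through $Z$, so the average exponent of every user is nonnegative. By Lemma 1(d) and monotonicity, the average of $F_j(y^r)$ over $r$ is at least $F_j(x^j1_A)$. ∎

We now give two randomized conversions to an aligned schedule. Call a user of $\mathcal L$ *long* if $i_u\ge\max\{\beta,w\}$, and *short* if $w\le i_u\le\beta-6w$. In both algorithms, $c_u$ denotes the user's original chunk.

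**Algorithm I: Aligning the long users**

1. Let $k_0=\max\{\beta,w\}-w$ and $k_1=\lfloor\log_2N\rfloor+w$. For $k_0\le k\le k_1$, cut the band from the left into *cells of scale $k$*, of length $2^k$. The last cell may be shorter. The *ancestors* of a cell are the cells of larger scale that contain it.
2. Mark each cell of scale $k$ independently with probability $1/(k-k_0+1+n_0)$. Select the marked cells that have no marked ancestor.
3. A long user $u$ is *eligible* for a cell of scale $k$ if $c_u$ meets the cell and $|k-i_u|\le w$.
4. If $u$ is eligible for exactly one selected cell, schedule it on that cell.

**Algorithm II: Aligning the short users**

1. Put $n=\beta+n_0$, $C=\lceil\Lambda\rceil$, $m=\lfloor(1+\sqrt3)w\rfloor$ and $Z=\{-w,\dots,m-1\}$. For $a\in Z$, let $\nu_a=C2^{w+\min\{a,0\}}$.
2. In every block, lay out $\lfloor B/(n2^k)\rfloor$ new chunks of length $2^k$ for each scale $0\le k\le\beta-3w$. All new chunks are disjoint.
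3. For each $a\in Z$, each new chunk of scale $k$ draws $\nu_a$ uniform RBs from its block. All draws are independent. Each such draw *nominates* the short users of level $k-a$ whose original chunks contain the drawn RB.
4. If a user is nominated by exactly one new chunk, schedule it on that chunk.

*Proof of Theorem 1.* Fix a schedule of value $\hat W$. Its chunks can be colored with $T$ colors so that chunks of one color are disjoint. Each color is an aligned schedule, so subadditivity gives $\hat W\le TV$.

Since $\Phi>D/(4\Lambda)$, we may now assume $T\ge D/(4\Lambda)$. Apply Lemma 2(b) with

$$s=\lceil T\Lambda^2/D\rceil\le2T\Lambda^2/D. \tag{1}$$

Then $W(\mathcal H)\le4DV/\Lambda^2$. The users of $\mathcal L$ that are neither long nor short occupy at most $7w$ levels, so their value is at most $112wV$. Both terms are $o(D/\Lambda)V$.

Propositions 1 and 2 in Appendix A show that

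$$W(\text{long})\le\Big(\frac{\ln(N/B)}{2\Lambda}+o\Big(\frac D\Lambda\Big)\Big)V,\qquad W(\text{short})\le\Big(\frac{(2-\sqrt3)\ln B}{\Lambda}+o\Big(\frac D\Lambda\Big)\Big)V .$$

Adding the four bounds proves the theorem. ∎

**Remark 1.** The constants have a common origin. Each scale receives an equal share of the band, and a user can be served on a window of scales around its own level. By Lemma 3, the window can be extended for as long as the logarithmic power gain $t_a$ averages at least zero.

For long users the gain is $t_a=-a$. The window stops at $a=-w$, because shorter chunks would run out of users, so its length is about $2w$. Within a flat block, users can also be gathered from other RBs, which raises the gain to $w-\max\{a,0\}$. The window then has length about $(2+\sqrt3)w$, and $1/(2+\sqrt3)=2-\sqrt3$.

## III. Worst-Case Channels

We next show that Theorem 1 is tight.

**Theorem 2.** *The following bounds hold for instances with equal weights and $N_r\le T$.*

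*(i) If $T\ge\ln N$, then $\Gamma(N,B,T)\ge(1-o(1))\Phi$.*

*(ii) For every $T$, flat channels give $\Gamma(N,B,T)\ge(\tfrac18-o(1))\min\{T,D/\Lambda\}$. If $T=o(D/\Lambda)$, they give $\Gamma(N,B,T)\ge(1-o(1))T$.*

*(iii) For every $T$, $\Gamma(N,1,T)\ge(1-o(1))\min\{T,D/(2\Lambda)\}$.*

The instances are built as follows. Fix constants $\sigma\ge1$ and $\Delta>0$, and put $S=D^\sigma$. Take $L\le T$ classes, where $L=O(D/\Lambda)$, with integer lengths $\lambda_1<\dots<\lambda_L\le N/D$ satisfying $\lambda_{i+1}\ge D^\Delta\lambda_i$. Give each class its own $\mu=\lfloor T/L\rfloor$ receive antennas.

For class $i$, cut $\lfloor N/\lambda_i\rfloor$ *tiles* of length $\lambda_i$ from the left of the band. Create one user of unit weight for each tile and each antenna of the class. This user is heard only on its antenna, with power gain $S\lambda_i$. There are two kinds of classes:

- In a *flat* class, the user has this channel on the entire band.
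- In a *local* class, it has this channel on its tile and a zero channel elsewhere. Here we require that $B$ divide $\lambda_i$.

Define three profiles, all zero for $z<-1$. For $z\ge-1$, with $z^+=\max\{z,0\}$, let

$$G_{\rm flat}(z)=(\sigma+1-z^+)^+,\qquad G_{\rm loc}(z)=(\sigma-z)\,\mathbf 1[z\le1],\qquad G_{\rm mmse}(z)=(\sigma-z)^+ .$$

Under SIC, let $G_i$ be $G_{\rm flat}$ or $G_{\rm loc}$ according to the kind of class $i$. The third profile is used in Section IV. Proposition 3 in Appendix B shows that, for $G^*\ge1$,

$$\sum_iG_i\big(\log_D(b/\lambda_i)\big)\le G^*\ \text{ for all }b\quad\Longrightarrow\quad \frac{\hat W}{V}\ge(1-o(1))\frac{\sigma L}{G^*}. \tag{2}$$

Each profile is nonincreasing on $[-1,\infty)$ and at most $\sigma+1$. Its sum over points spaced at least $d$ apart is therefore at most $\sigma+1+d^{-1}\int G$.

*Proof of Theorem 2.* (i) Take $\sigma=\sqrt3$ and a small constant $\delta>0$. Then

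$$\int G_{\rm flat}=(\sigma+1)+\tfrac12(\sigma+1)^2=(2+\sqrt3)\sigma,\qquad \int G_{\rm loc}=2\sigma .$$

Put $M_1=\lceil D^{(2+\sqrt3)\delta}\rceil$ and $M_2=\lceil D^{2\delta}\rceil$. Use a flat class for each length $M_1^r\le B/D^4$, and a local class for each length $BM_2^r\le N/D$, where $r=0,1,\dots$. There are $L=(1+o(1))\Phi/\delta$ classes, so $L\le T$ for large $N$.

A flat class contributes to the sum in (2) only if $b<BD^{\sigma-3}<B/D$. A local class contributes only if $b\ge B/D$. Hence the two kinds never contribute together, and we may take $G^*=\sigma+1+\sigma/\delta$. Now (2) gives $\hat W/V\ge(1-o(1))\Phi/(1+2\delta)$, and $\delta$ is arbitrary.

(ii) Use flat classes whose lengths are successive powers of $\lceil D^{\sigma+3}\rceil$. At most one class contributes for each $b$, so $G^*=\sigma+1$. We can take $L=\min\{T,(1-o(1))D/((\sigma+3)\Lambda)\}$. The first claim follows with $\sigma=1$, and the second with $\sigma$ an arbitrarily large constant.

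(iii) Use local classes whose lengths are successive powers of $\lfloor D^2\rfloor+1$. Again $G^*=\sigma+1$, and now $L=\min\{T,(1-o(1))D/(2\Lambda)\}$. Let $\sigma$ be an arbitrarily large constant. ∎

**Corollary 1.** *For all $B$ and $T$, $\Gamma(N,B,T)=\Theta(\min\{T,\ln N/\ln\ln N\})$. If $T\ge\ln N$, then $\Gamma(N,B,T)=(1+o(1))\Phi$. For arbitrary channels and every $T$,*

$$\Gamma(N,1,T)=(1+o(1))\min\Big\{T,\frac{\ln N}{2\ln\ln N}\Big\}.$$

**Remark 2.** The coloring argument shows that single-user scheduling always attains $\hat W/T$. For fixed $T$, on the instances of Theorem 2(ii), the best aligned MU schedule asymptotically does no better. Time sharing among aligned schedules cannot help, since it cannot raise the largest sum rate.

## IV. The Linear MMSE Receiver

We now take flat channels $h_u$ and the other receiver considered in [1]. The value of a schedule is $\sum_{u,j}\alpha_u\ln(1+s_{u,j})$, where

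$$s_{u,j}=x^j_u\,h_u^\dagger\Big(I+\sum_{v\ne u}x^j_vh_vh_v^\dagger\Big)^{-1}h_u .$$

Define $\hat W$, $V$ and the price $\Gamma^{\rm mmse}(N,T)$ using this value.

**Theorem 3.** *On flat channels, $\Gamma^{\rm mmse}(N,T)\le\min\{T,(1+o(1))D/(2\Lambda)\}$. If $T\ge\ln N$, then*

$$\Gamma^{\rm mmse}(N,T)=\Big(\frac12+o(1)\Big)\frac{\ln N}{\ln\ln N}.$$

*The lower bounds of Theorem 2(ii) also hold for $\Gamma^{\rm mmse}$.*

*Proof.* Removing a user cannot lower the SINR of another user, so coloring again gives the bound $T$. The other upper bound is Proposition 4 in Appendix C.

For the lower bounds, Proposition 3 shows that (2) holds for this receiver when all classes are flat and $G_i=G_{\rm mmse}$. The proof of Theorem 2(ii) then applies unchanged.

For $T\ge\ln N$, take $\sigma=1$, so that $\int G_{\rm mmse}=2$. Let the lengths be all powers of $\lceil D^{2\delta}\rceil$ up to $N/D$. Then $L=(1+o(1))D/(2\delta\Lambda)$ and $G^*=2+1/\delta$. Apply (2) and let $\delta$ be arbitrarily small. ∎

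On flat channels the constant for MMSE is thus larger than the one for SIC. The SIC receiver can add up the powers of many users that arrive from the same direction, whereas a linear receiver becomes interference limited.

## V. Well-Conditioned Channels

The flat instances above have many users with the same spatial signature. When the signatures are well separated, the price is bounded.

**Theorem 4.** *Suppose the channels are flat and nonzero. Suppose also that, for every set of at most $T$ users, the Gram matrix of the vectors $h_u/\|h_u\|$ has all eigenvalues at least $\eta>0$. Then, for either receiver and every $N$,*

$$\hat W\le\frac{2-1/T}{\eta}\,V .$$

*For $\eta=1$, no smaller factor holds for all $N$.*

*Proof.* Let $\rho_u(b)=\alpha_ub\ln(1+\|h_u\|^2/b)$, which is concave and nondecreasing with $\rho_u(0)=0$. An optimal schedule satisfies $\hat W\le\sum_u\rho_u(\ell_u)$. In an aligned schedule, zero forcing already gives a user on $b$ RBs at least $\eta\rho_u(b)$, and both receivers do at least as well in total.

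Sort the scheduled users by nonincreasing $\ell_u$ and form consecutive groups of $T$ users. Let $b_g$ be the largest length in group $g$. For $g\ge2$, the first user of group $g$ and the $T-1$ users before it all have length at least $b_g$. These sets of users are disjoint and exclude the very first user. Hence $T\sum_{g\ge2}b_g\le TN-b_1$, and so $\sum_gb_g\le(2-1/T)N$.

Giving $b\le b_g$ RBs to group $g$ earns at least $\eta(b/b_g)\sum_{u\in g}\rho_u(\ell_u)$. Fill the band with the groups in decreasing order of this value per RB, truncating the last group used. This earns at least $\eta\hat W/(2-1/T)$.

For tightness, take mutually orthogonal users. One has weight $T$ and $\|h\|^2=SN$, and $(T-1)N$ others have weight 1 and $\|h\|^2=S$. Then $\hat W\ge(2T-1)N\ln(1+S)$.

In an aligned schedule, let the first user have $b$ RBs. Each of its partners earns at most $S$. The remaining users have total bandwidth at most $T(N-b)$ and total power at most $TNS$. By concavity,

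$$V\le \max_b\Big[Tb\ln\Big(1+\frac{SN}b\Big)+T(N-b)\ln\Big(1+\frac{SN}{N-b}\Big)\Big]+TS\le TN\ln(1+2S)+TS .$$

Let $N\to\infty$ and then $S\to\infty$. ∎

## VI. Conclusions and Future Research

We determined the worst-case price of complete overlap for the SIC receiver on block-constant channels and for the MMSE receiver on flat channels. Its order is $\min\{T,\ln N/\ln\ln N\}$, with explicit leading constants for $T\ge\ln N$. The loss persists without frequency selectivity, but it is bounded when the channels are both flat and well conditioned.

Two cases remain open. One is the MMSE receiver on frequency-selective channels. The other is the leading constant when $T$ is of order $\ln N/\ln\ln N$, which we obtained only for SIC with $B=1$. It would also be useful to know how finite buffers and finite modulation sets change the price.

## Appendix A: Propositions 1 and 2 and Their Proofs

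Throughout this appendix, $s$ is given by (1) and $N$ is large.

**Proposition 1.** *The set $A$ of long users satisfies $W(A)\le\big(\ln(N/B)/(2\Lambda)+o(D/\Lambda)\big)V$.*

*Proof.* Assume $A\neq\emptyset$ and run Algorithm I. The selected cells are disjoint. By Lemma 2(b), the number of users eligible for a cell of scale $k$ is at most

$$\sum_{|i-k|\le w}2s(2^{k-i}+5)=O(s2^w)=O(T/\Lambda^3)\le T .$$

The output is therefore an aligned schedule.

Put $n=k_1-k_0+1+n_0$, so that $n\le\log_2(N/B)+O(D/\Lambda)$. The probabilities in step 2 telescope, and every cell is selected with probability exactly $1/n$.

Condition on a cell $c$ being selected. This fixes only the marks of $c$ and its ancestors, and no ancestor is selected. Every other cell is marked with probability at most $1/n_0$. A user of level $i$ is eligible for at most $\sum_{|k-i|\le w}(2^{i+1-k}+2)=O(2^w)$ cells. Hence each user eligible for $c$ is scheduled on $c$ with conditional probability $1-O(2^w/n_0)=1-o(1)$.

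Use the vectors $x^{j,k}$ of Lemma 3 with $Z=\{-w,\dots,w\}$ and $t_a=-a$. They vanish unless $k_0\le k\le k_1$. A user in the support of $x^{j,k}$ is eligible for the cell of scale $k$ that contains $j$. If scheduled there, its power level is at least $2^{-k}\ge2^{i_u-k}/\ell_u=x^{j,k}_u$. Lemmas 1(c) and 3 now give

$$V\ge\frac{1-o(1)}n\sum_{j,k}F_j(x^{j,k})\ge(1-o(1))\frac{2w+1}{n}\,W(A).$$

Substituting for $n$ and $w$ proves the claim. ∎

**Proposition 2.** *The set $A$ of short users satisfies $W(A)\le\big((2-\sqrt3)\ln B/\Lambda+o(D/\Lambda)\big)V$.*

*Proof.* Assume $A\ne\emptyset$ and run Algorithm II. There are at most $n$ scales, so the new chunks fit in each block. Since $B/(n2^k)\ge2^{3w}/n\to\infty$, each scale occupies $(1-o(1))B/n$ RBs of each block.

By Lemma 2(b), one draw nominates at most $12s$ users. A new chunk thus has at most $12s|Z|C2^w=O(T/\Lambda)\le T$ nominees, and the output is an aligned schedule.

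Summing over all blocks and draws, the probability that a given user $u$ is nominated at all is at most

$$\sum_{a\in Z}\frac{B}{n2^{i_u+a}}\,\nu_a\,\frac{\ell_u}{B}\le\frac{2|Z|C2^w}{n}=:\delta=O(\Lambda^{-2}). \tag{3}$$

Put $t_a=w-a^+$, so that $2^{t_a}=2^{-a}\nu_a/C$. Since $m\le(1+\sqrt3)w$,

$$\sum_{a\in Z}t_a\ge w^2+mw-m^2/2\ge0 .$$

So Lemma 3 applies. Its vectors $x^{j,k}$ vanish unless $0\le k\le\beta-3w$.

Fix a new chunk of scale $k$, and let $F$ be the common function $F_j$ of its block. Put $y_u=2^{i_u-k}/\ell_u\le2^{-k}$ and $f(U)=F(y1_U)$. For $a\in Z$ and $1\le r\le\nu_a$, let $U_{a,r}$ be the set nominated by the corresponding draw. Let $U$ be the union of these sets. We claim that

$$\mathbb Ef(U)\ge\frac{1-\delta}{1+1/C}\cdot\frac1B\sum_{j\in\text{block}}F(x^{j,k}). \tag{4}$$

Draw a fresh uniform RB $j$ from the block, and let $U_{a,0}$ be the set of short users of level $k-a$ that originally occupy it. Then $x^{j,k}=\sum_a(\nu_a/C)\,y1_{U_{a,0}}$. Given $j$, each user avoids $U$ with probability at least $1-\delta$. Therefore

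$$\begin{aligned}(1-\delta)\,\mathbb EF(x^{j,k})&\le\mathbb EF\Big(y1_U+\sum_a\frac{\nu_a}C\,y1_{U_{a,0}\setminus U}\Big)\\&\le\mathbb Ef(U)+\sum_a\frac{\nu_a}C\,\mathbb E\big[f(U\cup U_{a,0})-f(U)\big].\end{aligned}$$

The first step uses Lemma 1(c) and monotonicity. The second uses Lemma 1(b), and then concavity together with $\nu_a/C\ge1$.

Let $U^{a,r}$ be the union of all nominated sets other than $U_{a,r}$. The sets $U_{a,0}$ and $U_{a,r}$ have the same distribution, and each is independent of $U^{a,r}$. By submodularity,

$$\mathbb E[f(U\cup U_{a,0})-f(U)]\le\mathbb E[f(U^{a,r}\cup U_{a,0})-f(U^{a,r})]=\mathbb E[f(U)-f(U^{a,r})].$$

Submodularity also gives $\sum_{a,r}[f(U)-f(U^{a,r})]\le f(U)$. Hence $(1-\delta)\mathbb EF(x^{j,k})\le(1+1/C)\mathbb Ef(U)$, which is (4).

The nominations of the other chunks are independent of $U$. By (3) and Lemma 1(c), our chunk earns at least $(1-\delta)\mathbb Ef(U)$ per RB in expectation. Summing (4) over the new chunks and applying Lemma 3,

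$$V\ge\frac{1-o(1)}n\sum_{j,k}F_j(x^{j,k})\ge(1-o(1))\frac{|Z|}{n}\,W(A).$$

Since $|Z|=(2+\sqrt3)w-O(1)$ and $n=\log_2B+O(D/\Lambda)$, the claim follows. ∎

## Appendix B: Proposition 3 and Its Proof

**Proposition 3.** *Implication (2) holds for the instances of Section III under SIC. It also holds under MMSE when all classes are flat and $G_i=G_{\rm mmse}$. The $o(1)$ term may depend on the fixed constants $\sigma$ and $\Delta$.*

*Proof.* Scheduling every user on its own tile puts at most $\mu L\le T$ users on each RB and causes no interference. Hence

$$\hat W\ge(1-1/D)\,\mu LN\sigma\Lambda. \tag{5}$$

Now consider a chunk of length $b$ in an aligned schedule. Different antennas do not interact, so the rates of the classes add. Suppose the chunk carries $\nu$ users of a class with length $\lambda$ and profile $G$, and let $r$ be their total rate. Put

$$z=\log_D(b/\lambda),\qquad y=\frac{\lambda\nu}{\mu b},\qquad \varepsilon=\frac{\ln(1+SD)}D,\qquad E(z)=\mathbf 1[z\ge-1]\min\{1,D^{\sigma+1-z}\}.$$

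For large $N$ we have $\nu\le T\le2\mu L\le\mu D$, so $y\le D^{1-z}$. We claim that

$$r\le\mu b\,[\Lambda G(z)+3E(z)]+\varepsilon(\lambda+b)\nu. \tag{6}$$

We repeatedly use $\ln(1+Y)\le(\ln Y)^++\min\{1,Y\}$.

*Any class, $z<-1$.* Each user earns at most $b\ln(1+S\lambda/b)$. This is increasing in $b$, so it is at most $(\lambda/D)\ln(1+SD)=\varepsilon\lambda$.

*Flat class, SIC, $z\ge-1$.* Concavity over the $\mu$ antennas gives $r\le\mu b\ln(1+Sy)$. For $z\le0$, use

$$\ln(1+Sy)\le\ln(1+SD)+y/D\le(\sigma+1)\Lambda+1+\varepsilon y .$$

For $z>0$, use $Sy\le D^{\sigma+1-z}$.

*Local class, $z\ge-1$.* On each RB and antenna, at most one user has a nonzero channel. So $r\le\mu b\ln(1+D^{\sigma-z})$, which suffices for $z\le1$. For $z>1$, each user earns at most $\lambda\ln(1+S)\le\varepsilon b$.

*Flat class, MMSE, $z\ge-1$.* Suppose $d\ge1$ users share an antenna, each with SNR $\gamma=D^{\sigma-z}$. Their total rate per RB is

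$$d\ln\Big(1+\frac{\gamma}{1+(d-1)\gamma}\Big)\le\ln(1+\gamma)+\min\{2,d\gamma\}.$$

Summing over the antennas gives $r\le\mu b[\ln(1+\gamma)+\min\{2,Sy\}]$, and $Sy\le D^{\sigma+1-z}$.

This proves (6), which we now sum over all classes and chunks. For each $b$, the values of $z$ are at least $\Delta$ apart, so the terms $E(z)$ sum to $O(1)$. The terms $\varepsilon\lambda\nu$ sum to at most $\varepsilon L\mu N$, because each class has at most $\mu N/\lambda$ users. The terms $\varepsilon b\nu$ sum to at most $\varepsilon TN\le2\varepsilon L\mu N$. Finally, $\varepsilon L=O(1)$. Thus $V\le\mu N(\Lambda G^*+O(1))$, which together with (5) gives (2). ∎

## Appendix C: Proposition 4 and Its Proof

**Proposition 4.** *For the MMSE receiver on flat channels, $\hat W\le(1+o(1))\frac{D}{2\Lambda}V$.*

*Proof.* Fix an optimal schedule. Its value is the sum of $\alpha_u\ln(1+s_{u,j})$ over the pairs $(u,j)$ with $s_{u,j}>0$.

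We give several conversions of a common form. Each lays out disjoint new chunks. Independently of the others, each new chunk draws one uniform RB $j$ and nominates some of the users that originally occupy $j$. Users nominated exactly once are scheduled. The result is an aligned schedule with at most $T$ users per RB, and deleting a nominee never hurts the others.

*Step 1: Removing a few levels.* For a level $i$, lay out $\lceil N/2^{i+2}\rceil$ chunks of length $2^i$. Each nominates all level-$i$ users on its drawn RB. A nominee is also nominated elsewhere with probability at most $1/2$. Power levels grow by factors in $[1,2)$, so each nominee keeps at least half of its SINR, and hence half of its rate. The pairs of level $i$ therefore have total value at most $16V$.

Put $\kappa=\lceil\Lambda^2\rceil$ and $k_1=\lfloor\log_2(N/D^2)\rfloor$. Discard all levels outside $[\kappa+w,\,k_1-w]$, at a cost of $O(\Lambda^2)V$. Call a remaining pair *weak* if $s_{u,j}<2^{-\kappa}$, and *strong* otherwise. Let $W_{\rm weak}$ and $W_{\rm strong}$ be their total values.

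In the next two conversions, put $n=\lfloor\log_2N\rfloor$ and lay out $\lfloor N/(n2^k)\rfloor$ chunks of length $2^k$ for each $0\le k\le k_1$. Suppose a chunk of scale $k$ draws $j$. Let $r_k(u,j)$ be the expected rate per RB of $u$ when all nominees of this chunk transmit, counted as zero if $u$ is not nominated. If every user is nominated $o(1)$ times in expectation, then

$$V\ge\frac{1-o(1)}n\sum_{u,j}\alpha_u\sum_kr_k(u,j). \tag{7}$$

We also use the following fact. Keep each user $v$ of RB $j$ independently with some probability $q_v$, at power level $x^j_v/q_v$. Given that $u$ is kept, its new SINR $s'$ satisfies

$$\mathbb E[1/s']\le q_u/s_{u,j}. \tag{8}$$

Indeed, apply the old MMSE filter of $u$. The signal power is multiplied by $1/q_u$, and the expected interference does not increase.

*Step 2: Weak pairs.* A chunk of scale $k$ that draws $j$ considers the weak pairs $(u,j)$ with $i_u-\kappa<k\le i_u$. It nominates each such $u$ independently with probability $q_u=2^k/\ell_u\in(2^{-\kappa},1]$. Each user is nominated at most $\kappa/n=o(1)$ times in expectation.

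The new power level is $x^j_u/q_u$. The function $y\mapsto\ln(1+1/y)$ is convex and decreasing, and $s_{u,j}\le q_u$. So (8) gives

$$r_k(u,j)\ge q_u\ln(1+s_{u,j}/q_u)\ge s_{u,j}\ln2\ge(\ln 2)\ln(1+s_{u,j})$$

for each of $\kappa$ scales. By (7), $W_{\rm weak}=O(n/\kappa)V=o(D/\Lambda)V$.

*Step 3: Strong pairs.* Put $q_{u,j}=\min\{1,s_{u,j}\}$ and $i_{u,j}=\lfloor\log_2(q_{u,j}\ell_u)\rfloor$, which lies in $[i_u-\kappa,i_u]$. A chunk of scale $k$ that draws $j$ proceeds as follows.

1. For each strong pair $(u,j)$, keep $u$ independently with probability $q_{u,j}$.
2. Let $Q$ be the Gram matrix of the vectors $\sqrt{x^j_u/q_{u,j}}\,h_u$ of the kept users. Draw a subset $Y$ of them with probability $\det Q_Y/\det(I+Q)$. These probabilities sum to one, by the expansion of $\det(I+Q)$ in principal minors.
3. Nominate the users $u\in Y$ with $|k-i_{u,j}|\le w$.

Since $2^{i_{u,j}}>q_{u,j}\ell_u/2$, the expected number of nominations of $u$ is at most

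$$\sum_{j\in c_u}\ \sum_{k\ge i_{u,j}-w}\frac{q_{u,j}}{n2^k}\le\frac{2^{w+2}}n=o(1).$$

Fix a strong pair $(u,j)$ and abbreviate $q=q_{u,j}$ and $s=s_{u,j}$. Condition on a kept set containing $u$, and let $s'$ be the SINR of $u$ in this set at the power levels $x^j_v/q_{v,j}$. Then

$$\Pr[u\notin Y]=\frac{\det(I+Q_{-u})}{\det(I+Q)}=\frac1{1+s'},$$

where $Q_{-u}$ omits the row and column of $u$.

For $u\in Y$, let $\zeta=\det Q_Y/\det Q_{Y\setminus u}$. This is the zero-forcing SNR of $u$ against the other users of $Y$. Summing over the sets $Y\ni u$ of positive probability,

$$\mathbb E\big[\mathbf 1[u\in Y]/\zeta\big]\le\sum_{Y\ni u}\frac{\det Q_{Y\setminus u}}{\det(I+Q)}=\frac1{1+s'} .$$

Hence $\mathbb E[1/\zeta\mid u\in Y]\le1/s'$.

Let $|k-i_{u,j}|\le w$ and $\theta=2^{i_{u,j}-k}$. The actual power level $2^{-k}$ of $u$ is at least $\theta x^j_u/q$. So its SINR is at least $\theta\zeta$, whatever the powers of the other nominees. By Jensen's inequality, its conditional expected rate is at least $\psi(1/s')$, where

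$$\psi(y)=\frac{\ln(1+\theta/y)}{1+y}.$$

This is a product of positive, decreasing, convex functions, so it is decreasing and convex. With $\bar s=\max\{1,s\}=s/q$, inequality (8) gives

$$r_k(u,j)\ge q\,\frac{\bar s}{1+\bar s}\,\ln(1+\theta\bar s).$$

As $k$ varies, $\theta$ takes the values $2^a$ with $|a|\le w$. The average of $\ln(1+2^a\bar s)$ is at least $\ln(1+\bar s)$, by convexity in $a$. It is also at least $(w\ln2)/4$, from the terms with $a>0$.

If $s\ge w$, the first bound shows that the average of $r_k(u,j)$ is at least $\frac w{w+1}\ln(1+s)$. If $s<w$, the second shows that it is at least $qw(\ln2)/8\ge q\ln(1+w)\ge\ln(1+s)$ for large $N$. In both cases,

$$\sum_kr_k(u,j)\ge(1-o(1))(2w+1)\ln(1+s_{u,j}).$$

By (7), $W_{\rm strong}\le(1+o(1))\frac{n}{2w+1}V=(1+o(1))\frac D{2\Lambda}V$. Adding the bounds from the three steps completes the proof. ∎

## References

[1] N. Prasad, H. Zhang, H. Zhu and S. Rangarajan, "Multi-user scheduling in the 3GPP LTE cellular uplink," *IEEE Trans. Mobile Comput.*; arXiv:1201.3869.

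[2] N. Prasad, H. Zhang, H. Zhu and S. Rangarajan, "Multi-user MIMO scheduling in the fourth generation cellular uplink," arXiv:1108.0013.

[3] A. Nishio, T. Iwai, A. Matsumoto and D. Imamura, "System evaluation of MU-MIMO and multi-cluster allocation in LTE-Advanced uplink," *IEEE VTC Spring*, 2012.

[4] Y. Yan, H. Yuan, N. Zheng and P. Skov, "Performance of uplink multi-user MIMO in LTE-Advanced networks," *ISWCS*, 2012.

[5] E. Viterbo and A. Hottinen, "Optimal user pairing for multiuser MIMO," *IEEE ISSSTA*, 2008.

[6] M. A. Sedaghat and R. R. Müller, "On user pairing in NOMA uplink," arXiv:1707.01846.

[7] B. Awerbuch, Y. Bartal, A. Fiat and A. Rosén, "Competitive non-preemptive call control," *SODA*, 1994.

[8] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.

[9] C. Chekuri, J. Vondrák and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes," arXiv:1105.4593.

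[10] U. Feige, "On maximizing welfare when utility functions are subadditive," *SIAM J. Comput.*, 2009.

[11] A. Kulesza and B. Taskar, "Determinantal point processes for machine learning," *Found. Trends Mach. Learn.*, 2012.

[12] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, 2013.

[13] E. G. Coffman, M. R. Garey, D. S. Johnson and R. E. Tarjan, "Performance bounds for level-oriented two-dimensional packing algorithms," *SIAM J. Comput.*, 1980.

[14] D. N. C. Tse and S. V. Hanly, "Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inf. Theory*, 1998.
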